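# The Price of Dimension and of Unknown Pose in Learning Geometric Patterns

Claude

*Autonomous unpublished manuscript*

### Abstract

*Geometric patterns are multiple-instance concepts defined by the Hausdorff metric. The known polynomial-time learning algorithms assume that the dimension $d$ is constant and that examples arrive aligned with the target. We study the cost of dropping each assumption, allowing arbitrary hypotheses.*

*Unless Learning With Errors can be solved in subexponential time, Euclidean patterns cannot be PAC learned in time $2^{o(d)}$. This holds when the target has only two points, and also when every example has only two. For statistical query algorithms we prove an unconditional lower bound. Up to a constant factor in the exponent, it matches the time $(dkn/\epsilon)^{O(d)}$ of an algorithm that we give for $k$-point targets and $n$-point examples. For patterns of boxes, learning in time polynomial in $d$ is equivalent to learning DNF when $k\ge2$ is fixed, and to learning depth-3 formulas when $k$ is unbounded.*

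*In every fixed dimension, learning Euclidean patterns up to translation or rigid motion is also equivalent to learning DNF. For rigid motions with $d\ge2$, this remains true when negative examples are at least $c$ times the acceptance radius from the target, for any $c<3$. For $c>3$, comparison with one stored example suffices.*

## 1. Introduction

A robot that navigates by landmarks has to decide whether its present view was taken near one of them. It can compare the view with a stored template, or it can learn a rule from labeled views. Goldberg et al. [10] and Goldman and Scott [12] developed the second approach. They represent a view by at most $n$ points on a line, and call it positive if it is within unit Hausdorff distance of an unknown configuration of at most $k$ points. Goldman et al. [11] treated patterns of boxes in a discretized space of constant dimension. Scott [24] moved to $\mathbb R^d$ and allowed rescaled balls of the $L_1$, $L_2$ and $L_\infty$ norms. From $m$ unlabeled examples his algorithm builds $O((mn)^{2d^2})$ attributes, or $O((mn)^{2d})$ for boxes.

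This work makes two assumptions. The first is that $d$ is constant. Scott observes that removing it would yield an algorithm for DNF, and Auer et al. [2] gave such a reduction for a single box with multiple-instance examples. But DNF can be learned in subexponential time [15], so the reduction does not explain an exponential dependence on $d$. It also leaves open whether DNF is the only obstacle. The second assumption is that the *pose* is known, meaning that each example is given in the coordinates of the target. This fails for a robot that does not know its heading.

Our first contribution shows that for the $L_1$ and $L_2$ classes the exponential dependence on $d$ is necessary, assuming the exponential hardness of Learning With Errors (LWE). Two target points suffice, as do two points per example. The closest earlier lower bounds are the lattice-based ones for intersections of halfspaces, due to Klivans and Sherstov [16] and Tiegel [25]. With polynomially many halfspaces and an inverse-polynomial margin, that problem is solvable in time $2^{\tilde O(\sqrt d)}$, as Patel and Vempala [19] showed. Our hard Euclidean patterns also have an inverse-polynomial margin. We complement the lower bound with an algorithm whose exponent is $O(d)$ for all three norms.

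Our second contribution identifies where DNF is exactly the obstacle. It is so for a fixed number $k\geq2$ of boxes in unbounded dimension, while an unbounded number of boxes corresponds to depth-3 formulas. It is also so for unknown pose in any fixed dimension, starting with translations on the line. Learning DNF is hard under average-case assumptions [7, 8], so these problems inherit that hardness.

Our third contribution compares learning with template matching in fixed dimension. Suppose that positive examples are within distance 1 of the target and negative ones are at distance at least $c$. A template suffices for $c>3$. Under translations, learning succeeds in polynomial time for every constant $c>1$. Under rigid motions of the plane it succeeds for no $c<3$, unless DNF is learnable.

Our algorithms follow Scott in building attributes from an unlabeled sample. This creates a difficulty for reductions to DNF. More accurate attributes are more numerous, so the DNF learner requests more examples, and it may then see the remaining errors. Lemma 4 breaks this circle.

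## 2. The Learning Model and Attributes

We use distribution-free PAC learning with error $\epsilon$ and success probability $2/3$, which repetition and validation can amplify. Hypotheses are arbitrary circuits. Coordinates of examples are rationals of at most $B$ bits, and all running times omit a factor polynomial in $B$.

An *attribute* is a boolean function of an example. Two standard results let us approximate unknown attributes by members of a short list.

**Theorem 1** [5] *Suppose that a family of attributes has at most $\Pi(m)$ behaviors on any $m$ examples. Fix a member $A$ and draw $m\ge8/\eta$ examples. The probability that some member agrees with $A$ on the sample, yet differs from it on a set of probability above $\eta$, is at most $2\Pi(2m)2^{-\eta m/2}$.*

**Theorem 2** [3] *A set of $s$ rational polynomials of degree at most $D\ge2$ in $e$ variables realizes $(sD)^{O(e)}$ sign vectors. A real algebraic point for each can be found in time $(sD)^{O(e)}$, times a polynomial in the coefficient length. The sign of a further polynomial of degree at most $D$ at such a point can be computed within the same bound.*

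Call a family of attributes *simple* if it has a constant number of real parameters, and its value on each example is efficiently determined by the signs of polynomially many efficiently computable, constant-degree polynomials in those parameters. Fix polynomially many unknown attributes from polynomially many known simple families. Draw an unlabeled sample and list one attribute for each behavior of each family. By the two theorems, time polynomial in $1/\eta$ and the size parameters suffices for the list to approximate every one of the unknown attributes within error $\eta$, with probability $9/10$.

The next lemma is a version of the regression argument of Kalai et al. [13].

**Lemma 3** *Consider any distribution on examples with labels $y\in\{0,1\}$, and $N$ attributes. Suppose that some affine function $\phi$ of the attributes satisfies $|\phi|\le W$ and $\Pr[(2y-1)\phi<1]\le\xi$. Then with probability $9/10$ we can find a hypothesis of error at most $(W+1)\xi+\epsilon$, using $\mathrm{poly}(N,W,1/\epsilon)$ steps and attribute evaluations.*

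**Proof:** By linear programming, minimize the sample mean of $\max\{0,1-(2y-1)\psi\}$ over affine functions $\psi$. The loss of $\phi$ lies in $[0,W+1]$ and has mean at most $(W+1)\xi$. By Hoeffding's inequality, the minimum is at most $(W+1)\xi+\epsilon/2$ with high probability. This bounds the training error of the sign of the minimizer. Such signs have VC-dimension at most $N+1$, so uniform convergence finishes the proof. $\square$

The size of a formula is its number of wires. Call a concept class *approximable by DNF* if there are a polynomial $L$ in its size parameters and an integer constant $\beta$ with the following property. For every target, distribution and $\eta>0$, an algorithm running in time $(L/\eta)^\beta$ on unlabeled examples lists attributes, given as circuits. With probability $9/10$, some DNF of size at most $L$ over the list has error at most $\eta$. Note that $L$ does not depend on $\eta$. Approximability by OR-AND-OR formulas is defined in the same way.

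**Lemma 4** *If DNF is learnable in polynomial time, then so is every class approximable by DNF. The same holds for OR-AND-OR formulas.*

The proof is in the appendix.

## 3. The Class of General Geometric Patterns

We use the class of Scott [24]. For $\ell\in\{1,2,\infty\}$, a *component* with center $\mathbf y$ and positive scales $a_1,\dots,a_d$ is the set

$$\left\{\mathbf x\in\mathbb R^d:\ \left\|\left(\frac{x_1-y_1}{a_1},\dots,\frac{x_d-y_d}{a_d}\right)\right\|_\ell\le1\right\}.$$

A concept in $\mathcal F_{n,k,\ell}$ is given by at most $k$ components. An example $P$ has at most $n$ points, and we repeat points when it is convenient to have exactly $n$. It is positive iff

1. the union of the components contains $P$, and
2. $P$ meets every component.

When all scales are 1, this says that $\mathrm{HD}(Y,P)\le1$, where $Y$ is the set of centers and HD is the Hausdorff distance. We call these concepts *Hausdorff patterns*.

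Let $G$ be the group of translations or of orientation-preserving rigid motions. A pattern *up to $G$* accepts $P$ iff it accepts $g(P)$ for some $g\in G$. For Euclidean Hausdorff patterns this means $\mathrm{HD}_G(Y,P)\le1$, where

$$\mathrm{HD}_G(Y,P)=\min_{g\in G}\mathrm{HD}(Y,g(P)).$$

This distance is symmetric and satisfies the triangle inequality.

## 4. Learning in Unbounded Dimension

### 4.1. An Algorithm with Exponent $O(d)$

We first count behaviors. Put $w_j=1/a_j$ and $z_j=y_j/a_j$, so that $|x_j-y_j|/a_j=|w_jx_j-z_j|$. Given $m$ points, there are $(m+1)^d$ ways to place each $y_j$ among their $j$th coordinates. A placement fixes the signs inside the absolute values. The placement and all memberships are then described by $O(dm)$ polynomials of degree at most 2 in $2d$ variables. By Theorem 2, components have $(dm)^{O(d)}$ behaviors on $m$ points, and we can list them in that much time. Exchanging the roles of points and components shows that $R$ components have at most $(2dR)^{O(d)}$ *cells*, where a cell is a maximal nonempty set of points with the same memberships.

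Fix a pattern $f$ with components $c_i$. Let $\mu$ be the distribution of a random point of a random example, and put

$$\eta=\frac{\epsilon}{8nk(2n+2k+1)}.$$

By Theorem 1, we can list a set $H$ of $(d/\eta)^{O(d)}$ components such that, with probability $9/10$, each $c_i$ has an $h_i\in H$ with $\mu(c_i\triangle h_i)\le\eta$.

We next build a regularity partition, of the kind known for classes of bounded VC-dimension [17]. Draw a sample $S$ from $\mu$ and start with the trivial partition. While some $h\in H$ differs from every union of current cells on more than an $\eta$ fraction of $S$, refine the partition by $h$.

The binary entropy of $p$ is at least $2\min\{p,1-p\}$. Hence each step raises the entropy of the partition on $S$ by at least $2\eta$. After $R$ steps this entropy is $O(d\log(2dR))$. The process therefore stops with $R\le(d/\eta)^{O(1)}$ and with $(d/\eta)^{O(d)}$ cells.

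Consider all sets $h\triangle U$, where $h\in H$ and $U$ is a union of cells of at most that many members of $H$. The logarithm of their number is $(d/\eta)^{O(d)}$. So a sample of size $(d/\eta)^{O(d)}$ estimates all their measures within $\eta$, with probability $9/10$. Each $c_i$ then has a union of cells $U_i$ with $\mu(c_i\triangle U_i)\le3\eta$.

Our attributes are "$P$ meets $r$" for each cell $r$, and "$P$ misses $h$" for each $h\in H$. Let

$$\phi(P)=1-2\,\#\{\text{cells outside }\textstyle\bigcup_iU_i\text{ that }P\text{ meets}\}-2\,\#\{i:P\text{ misses }h_i\}.$$

Then $|\phi|\le2(n+k)$. Except with probability $4nk\eta$, no point of $P$ lies in any $c_i\triangle h_i$ or $c_i\triangle U_i$. In that case $\phi=1$ if $f(P)=1$, and $\phi\le-1$ otherwise. Lemma 3, applied with accuracy $\epsilon/2$, gives the following.

**Theorem 5** *Let $\ell\in\{1,2,\infty\}$. There is an algorithm running in time $(2dkn/\epsilon)^{O(d)}$ with this guarantee. For every distribution on labeled examples and every $f\in\mathcal F_{n,k,\ell}$, with probability $2/3$ its hypothesis has error at most $(2n+2k+1)\,\mathrm{err}(f)+\epsilon$. In particular, it PAC learns $\mathcal F_{n,k,\ell}$.*

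### 4.2. Two Points Force Exponential Time

Near its boundary, a component can test the sign of an integer inner product. Two opposite tests detect whether the product is zero.

**Lemma 6** *Let $\ell\in\{1,2\}$, $W\ge d$ and $\lambda=W^{-3}$. Let $\mathbf u\in\mathbb Z^d$ have nonzero entries and $\|\mathbf u\|_2\le W$. There is a component $c(\mathbf u)$ such that, for all $\mathbf v\in\mathbb Z^d$ with $\|\mathbf v\|_2\le W$,*

$$\lambda\mathbf v\in c(\mathbf u)\iff\langle\mathbf u,\mathbf v\rangle\ge1.$$

*For $\ell=2$ it is a unit ball, and each such $\lambda\mathbf v$ is at distance at least $W^{-4}/8$ from its boundary.*

**Proof:** For $\ell=2$, put $\kappa=W^{-4}/4$ and take the center $(1+\kappa)\mathbf u/\|\mathbf u\|_2$. Its squared distance from $\lambda\mathbf v$ is

$$(1+\kappa)^2-2(1+\kappa)\lambda\frac{\langle\mathbf u,\mathbf v\rangle}{\|\mathbf u\|_2}+\lambda^2\|\mathbf v\|_2^2.$$

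If $\langle\mathbf u,\mathbf v\rangle\le0$, this is at least $(1+\kappa)^2$. Otherwise it is at most $1+3\kappa-2W^{-4}+W^{-4}=1-\kappa$.

For $\ell=1$, take $a_j=1/|u_j|$ and $y_j=(1+\lambda/2)/(du_j)$. Since $|\lambda u_jv_j|\le1/d$,

$$\sum_j\frac{|\lambda v_j-y_j|}{a_j}=\sum_j\left(\frac{1+\lambda/2}{d}-\lambda u_jv_j\right)=1+\frac\lambda2-\lambda\langle\mathbf u,\mathbf v\rangle.\qquad\square$$

Let $q\ge5$ be prime, and put $\nu=d-2$, $M=(\nu+1)q^2$ and $W=2M$. Represent residues modulo $q$ by $1,\dots,q$. Let $T$ be the set of integers in $[1,M]$ at distance less than $q/4$ from a multiple of $q$. For $\mathbf s,\mathbf a\in\{1,\dots,q\}^\nu$ and $b\in\{1,\dots,q\}$, the integer $z=\langle\mathbf a,\mathbf s\rangle+b$ lies in $[1,M]$. Define $g_{\mathbf s}(\mathbf a,b)=0$ if $z\in T$, and $g_{\mathbf s}(\mathbf a,b)=1$ otherwise.

We realize $g_{\mathbf s}$ as a pattern in two ways. In both, the target depends only on $\mathbf s$ and the example only on $(\mathbf a,b)$.

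**Two target points.** Let $\mathbf u=(\mathbf s,1,-1)$, and take the components $c(\mathbf u)$ and $c(-\mathbf u)$. The example is

$$\{\lambda(\mathbf a,b,t):t\in T\}\ \cup\ \{\pm\lambda(0,\dots,0,1)\}.$$

The last two points are covered, and they meet both components. The point indexed by $t$ is uncovered exactly when $z-t=0$. So the label is $g_{\mathbf s}(\mathbf a,b)$.

**Two points per example.** Take the components $c(\mathbf s,1,-t)$ for $t\in T$, together with the unit ball at the origin. The example is $\{\pm\lambda(\mathbf a,b,1)\}$. The ball at the origin contains both points. The component indexed by $t$ misses both exactly when $z-t=0$. Again the label is $g_{\mathbf s}(\mathbf a,b)$.

We now state the hardness assumption. Let $q$ be the least prime above $\nu\log_2\nu$, and choose $\mathbf s\in\mathbb Z_q^\nu$ uniformly. An LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$, where $\mathbf a$ is uniform and $e$ is a rounded, centered normal variable of standard deviation $\sqrt\nu$. The *exponential LWE assumption* is that no randomized algorithm running in time $2^{o(\nu)}$ distinguishes a stream of such samples from a uniform stream with constant advantage. Regev [21] gives a quantum reduction to this problem from approximating worst-case lattice problems within $\tilde O(\nu^{3/2})$.

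Our use of it follows Kearns and Valiant [14] and Klivans and Sherstov [16]: the target computes a decryption function. The statistical query bound uses the orthogonality method of Blum et al. [4]. A statistical query of tolerance $\tau$ returns, within $\tau$, the mean of a $[-1,1]$-valued function of a labeled example.

**Theorem 7** *Consider Euclidean Hausdorff patterns, or the class $\mathcal F_{n,k,1}$. Restrict either to $k=2$ or to $n=2$, and let $K$ denote the other parameter.*

1. *Under the exponential LWE assumption, no algorithm PAC learns the class in time $2^{o(d)}\mathrm{poly}(K,1/\epsilon)$.*
2. *Let $d\ge3$, and let $q\ge5$ be any prime with $(d-1)q^2+2\le K$. An algorithm that learns to error $1/3$ with $Q$ statistical queries of tolerance $\tau$ has $Q/\tau^2\ge\frac23q^{d-2}-225$, even if it knows the distribution of examples. For sufficiently large $K\ge d^2$, this gives $Q/\tau^2\ge K^{\Omega(d)}$.*

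**Proof:** For part 1, take a sample $(\mathbf a,w)$ from the stream and a random bit $y$. Set $b\equiv-w+y\lfloor q/2\rfloor$. Give the learner the example for $(\mathbf a,b)$ with label $y$. Run it with $\epsilon=1/10$, stopping it at its time bound. Then test its hypothesis on one fresh example. Since $K$ and $B$ are polynomial in $d$, all this takes time $2^{o(\nu)}$.

For an LWE stream, $z\equiv-e+y\lfloor q/2\rfloor$. Thus $g_{\mathbf s}(\mathbf a,b)=y$ whenever $|e|\le q/8$. This condition fails with probability $2^{-\Omega(\nu\log^2\nu)}$, so with probability $1-o(1)$ all labels agree with the target. The test is therefore passed with probability at least $\frac23\cdot\frac9{10}-o(1)=\frac35-o(1)$. For a uniform stream the example is independent of $y$, and the probability is $1/2$. This contradicts the assumption.

For part 2, let $(\mathbf a,b)$ be uniform. The residues of $z$ for two distinct secrets are independent and uniform. Hence $p=\Pr[g_{\mathbf s}=1]$ is the same for all secrets, and $|p-\frac12|=\frac1{2q}\le\frac1{10}$. The functions $g_{\mathbf s}-p$ are pairwise orthogonal, with norm at most $1/2$. For any query $\chi$,

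$$E\chi(P,g_{\mathbf s})=E[(1-p)\chi(P,0)+p\chi(P,1)]+E[(\chi(P,1)-\chi(P,0))(g_{\mathbf s}-p)].$$

The first term does not depend on $\mathbf s$. By Bessel's inequality, the squares of the second terms sum to at most 1 over all $\mathbf s$.

Let the oracle return the first term whenever that is a legal answer. Fix the learner's random choices, and consider the run in which it always receives the first term. This is the actual run for all but $Q/\tau^2$ secrets. The error of its hypothesis is itself the mean of a query, whose first term is at least $2/5$. So the hypothesis has error at most $1/3$ for at most $15^2$ secrets. Averaging over the $q^{d-2}$ secrets and the random choices proves the inequality. Bertrand's postulate gives the last claim. $\square$

### 4.3. Patterns of Boxes

Boxes have only axis-parallel faces, so the construction of Lemma 6 is not available for them. For fixed $k$, part 3 below rules out any such exponential lower bound.

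**Theorem 8**

1. *For each fixed $k\ge2$, $\mathcal F_{n,k,\infty}$ is learnable in time $\mathrm{poly}(d,n,1/\epsilon)$ iff DNF is learnable in polynomial time.*
2. *$\mathcal F_{n,k,\infty}$ is learnable in time $\mathrm{poly}(d,k,n,1/\epsilon)$ iff depth-3 formulas of AND and OR gates are learnable in polynomial time.*
3. *For each fixed $k$, $\mathcal F_{n,k,\infty}$ is learnable in time $(2dn/\epsilon)^{O(\sqrt d\log(2n))}$.*

**Proof:** We first reduce formulas to patterns, adapting the construction of Auer et al. [2]. Consider $\bigwedge_{i=1}^{k-1}\bigvee_{j=1}^nT_{ij}$, where each $T_{ij}$ is a conjunction of literals. Use one coordinate for each pair $(j,l)$, where $l$ is a literal.

An assignment becomes the points $\mathbf p_1,\dots,\mathbf p_n$. The point $\mathbf p_j$ is $-1$ in coordinate $(j,l)$ for each false literal $l$, and 0 elsewhere. The target consists of the origin and points $\mathbf y_1,\dots,\mathbf y_{k-1}$. The point $\mathbf y_i$ is 1 in coordinate $(j,l)$ if $l\in T_{ij}$, and 0 otherwise.

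Every $\mathbf p_j$ is within $L_\infty$ distance 1 of the origin. Also $\|\mathbf y_i-\mathbf p_j\|_\infty\le1$ iff $T_{ij}$ is true. So this Hausdorff pattern computes the formula, which for $k=2$ is an arbitrary DNF. Negation exchanges the two kinds of depth-3 formulas. This proves "only if" in parts 1 and 2.

For the converses, let $x_{rie}$ indicate that point $r$ satisfies inequality $e$ among the $2d$ that define box $i$. These attributes come from $2dn$ simple families, each with one real parameter. We can therefore list approximations to all of them. The label is

$$\Big(\bigwedge_i\bigvee_r\bigwedge_ex_{rie}\Big)\wedge\Big(\bigwedge_r\bigvee_i\bigwedge_ex_{rie}\Big).$$

Its negation is an OR-AND-OR formula of polynomial size, so Lemma 4 proves part 2.

For fixed $k$, add to the list all disjunctions of at most $k$ listed attributes. The first factor expands into a DNF with $n^k$ terms. The second equals $\bigwedge_r\bigwedge_{e_1,\dots,e_k}\bigvee_ix_{rie_i}$, a conjunction of $n(2d)^k$ such disjunctions. So the class is approximable by DNF, and Lemma 4 proves part 1.

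For part 3, put $\delta=1/(4kn^k)$. There is a polynomial $A$ of degree $O(\sqrt d\log(1/\delta))$ that maps $\{0,1\}^{2d}$ into $[0,1]$ and is within $\delta$ of AND ([18], with standard error reduction). Define

$$U=\prod_i\sum_rA(x_{ri1},\dots,x_{ri,2d}),\qquad V=\sum_r\prod_i\sum_e(1-x_{rie}).$$

Then $0\le U\le n^k$. Moreover, $U\ge3/4$ if every box is met, and $U\le1/4$ otherwise. The nonnegative integer $V$ is zero iff every point is covered. Hence $\phi=4U-2-4n^kV$ is at least 1 on positive examples and at most $-1$ on negative ones.

For all boolean values of its variables, $|\phi|$ is bounded by a polynomial $W$ in $d$ and $n$. Replace the variables by listed attributes whose errors sum to at most $\epsilon/(2W+2)$. The list has polynomial length. Now apply Lemma 3 to all monomials of degree $O(\sqrt d\log(2n))$ over the list. $\square$

## 5. Learning in an Unknown Pose

In this section $d$ is fixed.

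### 5.1. Equivalence with DNF

We use the following form of cell decomposition. All semialgebraic families and maps here are defined over the rationals.

**Theorem 9** [6] *Let $\{X_y\}$ be a semialgebraic family of subsets of $\mathbb R^e$. There are an integer $t$ and finitely many semialgebraic families $\{\Delta^\alpha_{y_1,\dots,y_t}\}$ with the following property. For every finite nonempty set $Z$ of parameters, each point of $\mathbb R^e$ lies in some $\Delta^\alpha_{y_1,\dots,y_t}$, with $y_1,\dots,y_t\in Z$, that is contained in or disjoint from each $X_y$, $y\in Z$.*

We also use semialgebraic choice [9]: some semialgebraic map selects a point from each nonempty member of a semialgebraic family.

**Theorem 10** *Fix $d\ge1$, and let $G$ be the translations or the rigid motions. If DNF is learnable in polynomial time, then so is $\mathcal F_{n,k,\ell}$ up to $G$, for each $\ell\in\{1,2,\infty\}$. Conversely, if Euclidean Hausdorff patterns up to $G$ are learnable in polynomial time, then so is DNF.*

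**Proof:** Regard $G$ as a semialgebraic subset of $\mathbb R^{d^2+d}$. Apply Theorem 9 to the sets $\{g\in G:g(\mathbf p)\in c\}$, indexed by a point and a component, and select a point from each resulting set $\Delta$. This gives $O((nk)^t)$ *candidate motions*. Each is named by a type $\alpha$, by $t$ indices of example points, and by $t$ indices of target components. A candidate is *valid* if it is defined and belongs to $G$.

If some motion makes $P$ positive, then a candidate has exactly the same incidences between points and components. That candidate is valid and also makes $P$ positive.

Apply Theorem 9 again, now to the target components in $\mathbb R^d$. The complement of their union is a union of $k^{O(1)}$ sets $\Delta$, each determined by a constant number of components. The label of $P$ is therefore

$$\bigvee_{\text{candidates }g}\Big(\bigwedge_i[g\text{ is valid and }g(P)\text{ meets }c_i]\ \wedge\ \bigwedge_\Delta[g\text{ is valid and }g(P)\text{ misses }\Delta]\Big).$$

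Once the types and point indices are fixed, each bracket depends on the target through a constant number of real parameters. By quantifier elimination, its value on $P$ is determined by the signs of $O(n)$ constant-degree polynomials in those parameters. Thus the brackets come from $O(n^t)$ simple families. The class is approximable by DNF, and Lemma 4 applies.

For the converse we treat translations on the line. Let the DNF have $s$ terms, and put $\delta=1/(4s)$, $m=(s+1)\delta/2$ and $w=(s-1)\delta/2$. Place *sites* at $0,20,40,\dots$, one for each pair of a term index $j\in\{1,\dots,s\}$ and a literal $l$, in addition to the first site. Positions below are relative to their site.

- At the first site, the target has the point $m$ and the example has the points $\pm(1-w)$.
- At site $(j,l)$, the target has the points $j\delta\pm(1+\delta)$ if $l$ occurs in term $j$, and $j\delta\pm1$ otherwise.
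- At site $(j,l)$, the example has the points $\pm1$. It also has the point 0 if $l$ is false.

Suppose that translating the example by $x$ gives a match. Comparing leftmost points shows that $|x|\le3$, so points are matched only within their own site. The first site matches iff $|x-m|\le w$, that is, iff $x\in[\delta,s\delta]$.

For such $x$, the points $x\pm1$ match the two target points at every other site. The optional point at site $(j,l)$ is uncovered iff $l$ occurs in term $j$ and $|x-j\delta|<\delta$. Every $x\in[\delta,s\delta]$ satisfies this inequality for some $j$, and $x=j\delta$ satisfies it only for that $j$. So a match exists iff some term is true.

For translations in $\mathbb R^d$, put this construction on an axis. Projecting a translation onto that axis increases no distance between a target point and an example point. Rigid motions of the line are translations, and rigid motions for $d\ge2$ are covered by part 2 of the next theorem. $\square$

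### 5.2. Learning versus Template Matching

Say that a distribution has *gap $c$* for the target $Y$ if every example has $\mathrm{HD}_G(Y,P)\le1$ or $\mathrm{HD}_G(Y,P)\ge c$.

**Theorem 11** *Fix $d$ and $c>1$. Consider Euclidean Hausdorff patterns up to $G$, under distributions with gap $c$.*

1. *If $c>3$, they are learnable in polynomial time for both groups, by storing one positive example.*
2. *If $c<3$, $d\ge2$ and $G$ is the rigid motions, they are learnable in polynomial time iff DNF is.*
3. *If $G$ is the translations, they are learnable in polynomial time, with an exponent depending on $c$ and $d$.*

**Proof:** In parts 1 and 3, first draw $O(1/\epsilon)$ examples. If none is positive, output the constant 0. Otherwise let $P_0$ be a positive one.

For part 1, the triangle inequality shows that $P$ is positive iff $\mathrm{HD}_G(P_0,P)\le2$. Theorem 2 decides this condition in polynomial time.

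For part 2, "if" follows from the first half of Theorem 10. For "only if," take a DNF with $s\ge3$ terms, repeating terms if necessary. In a fixed plane, draw $s$ equally spaced rays from the origin. On each, put sites at distances $100s+20,100s+40,\dots$, assigning two consecutive sites to each literal. Sites on different rays are at least 400 apart, and the sites sum to zero.

The target and the example each have one point per site. To *spread* a pair by $x$ is to move each of its points by $x$ along the ray, away from the other.

- In the target, the pair for literal $l$ on ray $j$ is spread by 2 if $l$ occurs in term $j$, and by 0 otherwise.
- In the example, the pair for $l$ on ray 1 is spread by $-1$ if $l$ is false. Every other pair is spread by 1.

If term $j$ is true, rotate ray 1 onto ray $j$. Every point is then at distance 1 from its counterpart, so $\mathrm{HD}_G\le1$.

Conversely, suppose that a rigid motion $g$ gives Hausdorff distance less than 3. For each site $\sigma$, the image of its example point is at distance less than 3 from the target point of some site $\pi(\sigma)$. Then $\|g(\sigma)-\pi(\sigma)\|<6$. Sites are at least 20 apart, so $\pi$ is a permutation. Averaging over all sites gives $\|g(\mathbf 0)\|<6$.

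It follows that the norms of $\sigma$ and $\pi(\sigma)$ differ by less than 12, and so are equal. Consecutive sites on a ray go to sites less than 32 apart, which lie on a common ray. Thus $\pi$ carries ray 1 to some ray $j$, preserving the pair of each literal. If term $j$ contained a false literal, two points 18 apart would be matched to two points 24 apart, each at distance less than 3. This is impossible, so term $j$ is true.

Hence falsifying assignments have $\mathrm{HD}_G\ge3$. Finally, put $\delta=(3-c)/4$, shrink both configurations by the factor $1-\delta$, and round each point to a rational point within $\delta/2$. Positive examples now have distance at most 1, and negative ones at least $3-4\delta=c$.

For part 3, translate every configuration so that the minimum of each coordinate is 0, as in the reference-point method of Alt et al. [1]. If $\mathrm{HD}(Y,P+\mathbf t)\le1$, then $\|\mathbf t\|_\infty\le1$. So all points of $Y$ and of all positive examples lie within $2+2\sqrt d$ of $P_0$. Reject any example with a point farther away.

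Put $\gamma=(c-1)/4$, and round to a fixed cubic lattice fine enough that points move by at most $\gamma/2$. Write $\tilde Y$ and $\tilde P$ for the rounded configurations. If $P$ is positive, then

$$\mathrm{HD}(\tilde Y-\mathbf t,\tilde P)\le1+2\gamma$$

for one of the constantly many lattice vectors with $\|\mathbf t\|_\infty\le1+\gamma$. Conversely, this inequality gives $\mathrm{HD}_G(Y,P)\le1+3\gamma<c$, so $P$ is positive.

For each $\mathbf t$, the inequality is a conjunction of attributes of the forms "$\tilde P$ has a point within $1+2\gamma$ of $\mathbf z$" and "$\mathbf z\notin\tilde P$." Only the $O(n)$ lattice points $\mathbf z$ within constant distance of $P_0$ are needed. The label is thus a DNF with a constant number of terms, which is learnable in polynomial time [20]. $\square$

## 6. Concluding Remarks

The three norms in the class of general geometric patterns differ sharply once the dimension grows. With two target points, polynomially many points per example and inverse-polynomial error, boxes can be learned in time $2^{\tilde O(\sqrt d)}$. Under the exponential LWE assumption, balls and cross-polytopes cannot be learned in time $2^{o(d)}$. For polynomial $k$ and $n$, a factor of $\log d$ remains between the exponent of this lower bound and that of Theorem 5.

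Lemma 4 also gives the converse of the observation in [24] that motivated this work. A union of boxes in $\mathbb R^d$, with single-instance examples, is a DNF over one-parameter threshold attributes. Such unions are therefore learnable in time polynomial in $d$ and the number of boxes iff DNF is learnable.

We have not determined whether patterns of polynomially many boxes can be learned in time $2^{o(d)}$. The reductions in Theorem 8 change the dimension polynomially, so they do not decide this question.

## Appendix

The proof combines three standard tools: error reduction by majority, a hybrid argument, and boosting.

**Proof of Lemma 4:** Suppose that the DNF learner uses at most $(Ns)^\alpha$ examples to reach error $1/10$ with probability $9/10$, for formulas of size $s$ on $N$ variables. Here $\alpha\ge1$ is an integer. Let $L$ and $\beta$ be as in the definition of approximability. We may assume that $L$ exceeds any given constant. Put

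$$c=(2\alpha+1)\beta+1,\qquad r=2c-1,\qquad\eta=L^{-2\alpha}/12.$$

By boosting [23], it suffices to find a hypothesis with constant advantage under every distribution. Let $f$ be the target and $p=\Pr[f=1]$. If $|p-\frac12|>\frac1{20r}$, a constant hypothesis will do. So assume otherwise, and let $\mathcal D_y$ be the distribution conditioned on label $y$.

List $N\le(L/\eta)^\beta$ attributes. With probability $9/10$, some DNF $F$ of size at most $L$ over them has error at most $\eta$. Its error under each $\mathcal D_y$ is then at most $3\eta$.

Form a compound example by choosing a random bit $y$, drawing $r$ independent examples from $\mathcal D_y$, and concatenating their attributes. Label it $y$. Let $F'$ be the majority of the $r$ values of $F$.

The function $F'$ is an OR of at most $2^r$ conjunctions, each of $c$ copies of $F$. Distributing gives a DNF of size $O(L^c)$ on $rN=O(L^{(2\alpha+1)\beta})$ variables. For such formulas the learner requests

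$$m=O\big(L^{\alpha c+\alpha(2\alpha+1)\beta}\big)=O\big(L^{2\alpha c-\alpha}\big)$$

examples. On the other hand,

$$\Pr[F'\ne y]\le2^r(3\eta)^c\le L^{-2\alpha c}.$$

So with probability $1-O(L^{-\alpha})$, every label given to the learner agrees with $F'$. Except with probability $1/10+O(L^{-\alpha})$, it therefore returns a hypothesis $h$ that predicts $y$ with error at most $1/8$. Equivalently,

$$E_{\mathcal D_1^r}h-E_{\mathcal D_0^r}h\ge3/4.$$

Choose a position $j$ uniformly. Fill the earlier positions from $\mathcal D_1$ and the later ones from $\mathcal D_0$. This leaves a function $h'$ of one example. By telescoping, the expected value of $E_{\mathcal D_1}h'-E_{\mathcal D_0}h'$ is at least $3/(4r)$. The difference is at most 1, so with probability at least $1/(4r)$ it is at least $1/(2r)$. In that case $h'$ has accuracy at least

$$\frac12+\frac1{4r}-\left|p-\frac12\right|\ \ge\ \frac12+\frac1{5r}.$$

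Generate $O(r)$ such functions, add the two constants, and select the best on a fresh sample. We cut off the construction if it exceeds its polynomial time bound, so $p$ need not be known. This gives the required weak learner.

For OR-AND-OR formulas the proof is the same. Distributing a conjunction of $c$ such formulas over their top gates preserves the depth and gives size $O(L^c)$. $\square$
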